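# A folk theorem for open-loop investment and consumption equilibria under a general discount function

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alia, Chighoub, Khelfallah and Vives found an open-loop equilibrium of the Merton problem with non-exponential discounting. We ask which other equilibria exist when the utilities are defined on the positive half-line, as power and logarithmic utilities are. In a complete Brownian market, with controls measured in amounts and insolvency excluded, we characterize all equilibria whose marginal utilities are suitably integrable. Suppose that the state price density is conditionally unbounded, as in the Black–Scholes model with a nonzero risk premium. Then the closure of the set of equilibria consists of all plans that satisfy a one-sided Euler inequality. It is also the set of limits of exact Nash equilibria between finitely many selves. Under decreasing impatience the pre-committed optimum is then itself an equilibrium, and the known equilibrium, unless it equals this optimum, is Pareto dominated by another one. For power and logarithmic utilities, deterministic coefficients and proportional strategies, we also treat a finite insolvency penalty and find two sharp thresholds for its growth.

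**Key words:** Investment-Consumption Problem, Merton Portfolio Problem, Non-Exponential Discounting, Open-Loop Equilibrium, Non-Uniqueness, Folk Theorem.

## 1 Introduction

*Background*

An investor with a non-exponential discount function will later wish to revise the plan that she prefers today. Since Strotz [17], two responses have been distinguished. She may pre-commit to her initial optimum, or she may look for an equilibrium of the game between her successive selves. For the Merton problem, equilibria in feedback form were studied by Ekeland & Pirvu [5], Marín-Solano & Navas [13] and Yong [18], and recently, for general utilities, by Mbodji [14].

In an open-loop equilibrium, each self takes as given the control processes of her successors. Hu, Jin & Zhou introduced this notion for linear quadratic problems in [8] and proved a uniqueness theorem in [9]. Alia, Chighoub, Khelfallah & Vives [1] applied it to the Merton problem, with the amounts consumed and invested as controls. They obtained an equilibrium condition $\mathcal H=0$ and solved it explicitly for the usual utilities. Their proof of necessity requires Lipschitz second derivatives up to zero, so for power and logarithmic utilities they prove sufficiency only.

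Later, Alia [2] and Hamaguchi [6] related open-loop equilibria to a time-consistent problem. Hamaguchi proved necessity and uniqueness, under integrability conditions, in incomplete markets and for utilities that are finite on the whole real line. His theorem does not cover power or logarithmic utility.

*Novelty and Contribution*

We ask whether the equilibrium of [1] is the only one for utilities on the half-line and, if not, what the others are. We work in a complete Brownian market with random coefficients, and with strategies satisfying the integrability condition (2.5).

1. The condition $\mathcal H=0$ is necessary only where terminal wealth has a positive lower bound given current information. Elsewhere the consumption equation becomes an inequality and the portfolio equation disappears. This weaker condition is necessary and sufficient (Theorem 3.2).
2. Let finitely many selves each control a time interval, with arbitrary admissible deviations. If the state price density is conditionally unbounded, the limits of their exact Nash equilibria are precisely the plans that satisfy the inequality (Theorem 4.2). We also give an exact criterion for uniqueness in each finite game (Theorem 4.3).
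3. For power and logarithmic utilities, deterministic coefficients and proportional strategies, let insolvency cost $\exp(\alpha\log^2\varepsilon)$, where $\varepsilon$ is the length of a deviation. Let $V(t)$ be the remaining variance of log-wealth. The portfolio equation is lost when $\alpha V(t)$ crosses $1/8$, and the consumption equation when it crosses $1/2$ (Theorem 5.2).
4. Under conditional unboundedness and decreasing impatience, the pre-committed optimum is an equilibrium. If the equilibrium of [1] differs from it, there is an equilibrium that every self strictly prefers to that of [1], almost surely (Theorem 6.1).

Constraints are known to multiply equilibria. This goes back to Rosen [16], and efficient open-loop equilibria occur in resource games, see Amir & Nannerup [3]. He & Zhou [7, Section 4] observe that a binding budget constraint can leave a self with no open-loop deviation at all.

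Here the constraint never binds: wealth is strictly positive at all times, and every self is free to save more. What restrains her is the risk that her successors will take, which makes terminal wealth arbitrarily small with positive probability. A related one-sided effect underlies the non-uniqueness of marginal prices in Hugonnier, Kramkov & Schachermayer [11]. To our knowledge, the resulting set of equilibria has not been determined before.

*Structure of the paper*

Section 2 sets up the model and Section 3 characterizes its equilibria. Section 4 treats finitely many selves. Sections 5 and 6 deal with special utility functions and special discount functions. Three technical proofs are collected in the Appendix.

## 2 Problem formulation

Let $W$ be a $d$-dimensional Brownian motion on $(\Omega,\mathcal F_T,\mathbb P)$, and let $(\mathcal F_t)_{t\in[0,T]}$ be its augmented filtration.

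### 2.1 Notations

We write $\mathbb E^t=\mathbb E[\,\cdot\,|\mathcal F_t]$ and $x^\pm=\max(\pm x,0)$. The norm of $L^p(\mathbb P)$ is $\|\cdot\|_p$. All processes are progressively measurable. The constant $C$ may change from line to line and never depends on $\varepsilon$.

### 2.2 Financial market

There is a bond with deterministic interest rate $r_0$, and there are $d$ stocks with excess return vector $r$ and volatility matrix $\sigma$.

**(H1)** The coefficients $r_0,r,\sigma$ are bounded, and $\sigma\sigma^\top$ is uniformly positive definite.

Put $\theta=\sigma^{-1}r$ and
$$R(t)=e^{\int_t^Tr_0\,ds},\qquad Z(t)=\exp\Big(-\int_0^t\theta^\top dW-\frac12\int_0^t|\theta|^2ds\Big).$$
The process $Z$ has bounded moments of every real order. Under $d\mathbb Q=Z(T)\,d\mathbb P$, the process $W^{\mathbb Q}=W+\int\theta\,ds$ is a Brownian motion, and every $\mathbb Q$-martingale is a constant plus a stochastic integral with respect to it [12, Chapter 1].

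### 2.3 Investment-consumption policies and wealth process

A strategy $u=(c,u_I)$ consists of a consumption rate and the amounts held in the stocks. Starting from $x_0>0$, wealth satisfies
$$R(t)X(t)=R(0)x_0+\int_0^tR\,u_I^\top\sigma\,dW^{\mathbb Q}-\int_0^tRc\,ds.\tag{2.1}$$

**Definition 2.1.** A strategy is *admissible* if $\mathbb E_{\mathbb Q}\int_0^T|c|\,ds<\infty$ and the stochastic integral in (2.1) is a $\mathbb Q$-martingale. It is *feasible* if, in addition, $c\ge0$ and $X(T)\ge0$.

For a process $c$ and a random variable $\xi$, let
$$\|(c,\xi)\|=\mathbb E_{\mathbb Q}\Big[\int_0^TR|c|\,ds+|\xi|\Big].\tag{2.2}$$
A *plan* is a nonnegative pair $(c,\xi)$ of norm $R(0)x_0$. By martingale representation, $u\mapsto(c,X(T))$ is a bijection from feasible strategies to plans, and we identify the two. Convergence of plans refers to the norm (2.2).

### 2.4 General discounted utility function

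**(H2)** The discount function $\lambda:[0,T]\to(0,\infty)$ is continuous, with $\lambda(0)=1$.

**(H3)** The utilities $\varphi,h:(0,\infty)\to\mathbb R$ are $C^1$, strictly increasing and strictly concave. Their derivatives tend to $\infty$ at $0$ and to $0$ at $\infty$. Both utilities are bounded above by $C(1+x^\kappa)$ for some $\kappa\in(0,1)$, and $h'$ is Lipschitz on $[\ell,\infty)$ for each $\ell>0$.

We extend the utilities and their derivatives to $0$ by their limits, and set
$$\varphi(x)=h(x)=-\infty\qquad\text{for }x<0.\tag{2.3}$$
This is the only concave extension, and it amounts to excluding insolvency. We relax it in Section 5.2. The payoff of self $t$ is
$$J(t,u)=\mathbb E^t\Big[\int_t^T\lambda(s-t)\varphi(c(s))\,ds+\lambda(T-t)h(X(T))\Big].\tag{2.4}$$
For admissible $u$, Hölder's inequality shows that the positive parts in (2.4) are integrable. Hence $J$ is well defined in $[-\infty,\infty)$.

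A feasible strategy is *regular* if
$$\mathbb E\Big[\int_0^T\varphi'(c(s))\,ds+h'(X(T))^2\Big]<\infty.\tag{2.5}$$
Its consumption and wealth are then strictly positive. Its payoff is integrable, because $h(x)\ge h(1)-h'(x)$ and likewise for $\varphi$.

Let $I_\varphi,I_h$ be the inverses of $\varphi',h'$. For a process $f$ and a random variable $g$ with values in $(0,\infty]$, put
$$\Psi(f,g)=\big(I_\varphi(fRZ),\ I_h(gZ(T))\big).$$
By (H3), both inverses are bounded by $C(1+y^{-1/(1-\kappa)})$. So if $f,g$ take values in a compact subset of $(0,\infty)$, the map $y\mapsto\|\Psi(yf,yg)\|$ is finite and decreases strictly and continuously from $\infty$ to $0$. Exactly one $y>0$ therefore gives a plan
$$u[f,g]:=\Psi(yf,yg),\tag{2.6}$$
and this plan is regular.

## 3 Equilibrium strategies

For $t<t+\varepsilon<T$ and $b>0$, let $\mathcal V_b(t,\varepsilon)$ be the set of $\mathbb R^{1+d}$-valued processes $v=(v_c,v_I)$ that are bounded by $b$ and vanish outside $[t,t+\varepsilon)$.

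**Definition 3.1.** A regular strategy $\hat u=(\hat c,\hat u_I)$ is an *open-loop equilibrium* if, for a.e. $t$ and every $b$,
$$G_b(t,\varepsilon):=\sup_{v\in\mathcal V_b(t,\varepsilon)}\mathbb E\big[J(t,\hat u+v)-J(t,\hat u)\big]=o(\varepsilon)\quad\text{as }\varepsilon\downarrow0.\tag{3.1}$$

A deviation can be switched off on any $\mathcal F_t$-event, so (3.1) controls the positive part of the conditional gain. In [1], deviations are constant in time. We allow adapted ones because, for the lognormal strategies of Section 5, every nonzero constant deviation is infeasible for small $\varepsilon$, which would make the test empty. Remark 3.6 returns to the definition of [1].

### 3.1 Adjoint processes

Fix a regular strategy $\hat u$ with terminal wealth $\xi$, and write
$$m(t)=\mathbb E^t[h'(\xi)]=m(0)+\int_0^t\psi^\top dW.$$
The adjoint pair of [1] is $\lambda(T-t)R(s)(m(s),\psi(s))$. Their condition is $\mathcal H=(\mathcal H_c,\mathcal H_I)=0$, where
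$$\mathcal H_c(t)=\varphi'(\hat c(t))-\lambda(T-t)R(t)m(t),\qquad \mathcal H_I(t)=\lambda(T-t)R(t)\big(mr+\sigma\psi\big)(t).$$
The $\mathbb Q$-martingale $M=m/Z$ satisfies
$$dM=Z^{-1}(m\theta+\psi)^\top dW^{\mathbb Q},\qquad \xi=I_h\big(M(T)Z(T)\big).\tag{3.2}$$
Thus $\mathcal H_I=0$ says that $M$ is constant. The only solution of $\mathcal H=0$ is therefore
$$u^*=u[\lambda(T-\cdot),1],$$
which is the equilibrium of [1].

### 3.2 A necessary and sufficient condition for equilibrium controls

The *floor* $L(t)$ is the largest $\mathcal F_t$-measurable random variable that is a.s. at most $\xi$. It is the conditional essential infimum of $\xi$, see [4]. It is nonnegative and nondecreasing in $t$, and $L(T)=\xi$.

**Theorem 3.2.** *Let (H1)–(H3) hold. A regular strategy is an open-loop equilibrium if and only if, for a.e. $t$, almost surely,*
$$\mathcal H_c(t)\ge0,\qquad\text{and}\qquad\mathcal H(t)=0\ \text{ on }\{L(t)>0\}.\tag{3.3}$$

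We first state two technical results. A deviation $v\in\mathcal V_b(t,\varepsilon)$ changes terminal wealth from $\xi$ to $\xi+D$, where $D=D(t+\varepsilon)$ and
$$D(s)=\int_t^sR\,v_I^\top\sigma\,dW+\int_t^sR\,(v_I^\top r-v_c)\,dl.$$
We have $\|D\|_p\le C_p\,b\sqrt\varepsilon$ for every finite $p$. By concavity, the expected gain from $v$ is at most
$$\Lambda(v)=\mathbb E\Big[\int_t^{t+\varepsilon}\lambda(s-t)\varphi'(\hat c)v_c\,ds+\lambda(T-t)h'(\xi)D\Big].$$
Call $t$ a *Lebesgue point* if $\mathcal H(t)$ and $\varphi'(\hat c(t))$ are integrable and
$$\mathbb E\int_t^{t+\varepsilon}\Big(|\mathcal H(s)-\mathcal H(t)|+|\varphi'(\hat c(s))-\varphi'(\hat c(t))|\Big)ds=o(\varepsilon).$$
Almost every $t$ is one, by the differentiation theorem for $L^1(\mathbb P)$-valued functions.

**Proposition 3.3.** *Let $v=v^\varepsilon\in\mathcal V_b(t,\varepsilon)$ be any family of deviations. For every $t<T$,*
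$$\mathbb E^t\int_t^{t+\varepsilon}|v_I|^2ds\le C\varepsilon^{2/3}\big(\varepsilon+\mathbb E^t[D^-]\big)^{2/3}.\tag{3.4}$$
*If $t$ is a Lebesgue point, then, uniformly in $v$,*
$$\Lambda(v)=\mathbb E\Big\langle\mathcal H(t),\int_t^{t+\varepsilon}v\,ds\Big\rangle+o(\varepsilon),\tag{3.5}$$
*and the following hold.*

*(a) If $\mathbb E[D^-]=o(\sqrt\varepsilon)$ and $\mathcal H_c(t)=0$, then $\Lambda(v)=o(\varepsilon)$.*

*(b) If $\mathbb E[D^-]=o(\varepsilon)$ and $\mathcal H_c(t)\ge0$, then $\Lambda(v)\le o(\varepsilon)$.*

*Proof.* See the Appendix. ∎

For necessity we use *test deviations*. Choose $0<\eta<\ell$, a unit vector $e\in\mathbb R^{1+d}$, an $\mathcal F_t$-event $B\subset\{\hat c(t)>3\ell\}$, and barriers $\delta_\varepsilon$ with $\delta_\varepsilon/\sqrt\varepsilon\to\infty$. The test deviation equals $\eta e\,1_B1_{\{\hat c(s)>2\ell\}}$ from time $t$ until time $t+\varepsilon$ or until $|D(s)|$ reaches $\delta_\varepsilon$, whichever comes first. Afterwards it is zero. Put
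$$\mathcal R=\mathbb E\big[h(\xi+D)-h(\xi)-h'(\xi)D\big].\tag{3.6}$$

**Lemma 3.4.** *Let $t$ be a Lebesgue point at which (3.1) holds for every $b$. Suppose that, for all small $\eta$, the test deviations satisfy $\mathcal R\ge-C\|D\|_4^2-o(\varepsilon)$, with $C$ independent of $\eta$. Then $\mathbb E[1_B\langle\mathcal H(t),e\rangle]\le0$.*

*This remains true if $h$ is replaced by an $\varepsilon$-dependent function, both in (3.1) and in the first two terms of (3.6).*

*Proof.* See the Appendix. ∎

**Proof of Theorem 3.2.** Assume (3.3), and let $A_t=\{L(t)>0\}$. Almost every $t$ is a Lebesgue point at which (3.3) holds and the monotone function $s\mapsto\mathbb P(A_s)$ is differentiable. Fix such a $t$.

Let $v\in\mathcal V_b(t,\varepsilon)$ have finite expected gain. Then $\xi+D\ge0$. As $D$ is $\mathcal F_{t+\varepsilon}$-measurable, this gives $D\ge-L(t+\varepsilon)$. Hence
$$\mathbb E[D^-1_{A_t^c}]\le\|D\|_4\,\mathbb P(A_{t+\varepsilon}\setminus A_t)^{3/4}=O(\varepsilon^{5/4}).$$
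Proposition 3.3(b) gives $\Lambda(v1_{A_t^c})\le o(\varepsilon)$, and (3.5) gives $\Lambda(v1_{A_t})=o(\varepsilon)$. Applying this to deviations that come within $\varepsilon^2$ of the supremum proves (3.1).

Conversely, let $t$ be a Lebesgue point at which (3.1) holds, and take $\delta_\varepsilon=\ell$. For $e=(-1,0)$ we have $0\le D\le C\varepsilon$. By dominated convergence,
$$\mathcal R\ge-C\varepsilon\,\mathbb E\big[h'(\xi)-h'(\xi+C\varepsilon)\big]=-o(\varepsilon).$$
Since $B$ and $\ell$ are arbitrary, Lemma 3.4 gives $\mathcal H_c(t)\ge0$.

If also $B\subset\{L(t)>2\ell\}$, then $\xi$ and $\xi+D$ lie in $[\ell,\infty)$ on $B$, whatever $e$ is. So $\mathcal R\ge-C_\ell\,\mathbb E[D^2]$. Lemma 3.4 now applies in every direction and gives $\mathcal H(t)=0$ on $\{L(t)>0\}$. ∎

### 3.3 A characterization when the state price density is unbounded

**(H4)** For every $t<T$, the variable $Z(T)$ is essentially unbounded on each $\mathcal F_t$-event of positive probability.

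This holds if, for each $t<T$, the integral $\int_t^T|\theta|^2ds$ is bounded below by a positive constant. Indeed, $-\int_t^T\theta^\top dW$ is then a Brownian motion independent of $\mathcal F_t$, read at a time lying in a fixed compact subinterval of $(0,\infty)$. With positive probability that motion exceeds any given level throughout the subinterval. In particular, (H4) holds in the models of [1] with deterministic coefficients.

Under (H4), for $t<T$, $B\in\mathcal F_t$ and a positive $\mathcal F_t$-measurable $g$,
$$\xi\le I_h(gZ(T))\text{ on }B\quad\Longrightarrow\quad L(t)=0\text{ on }B.\tag{3.7}$$
This is because $Z(T)\le h'(L(t))/g$ on $B\cap\{L(t)>0\}$.

**Theorem 3.5.** *Let (H1)–(H4) hold. A regular plan $(c,\xi)$ is an open-loop equilibrium if and only if $L(t)=0$ for every $t<T$ and*
$$\varphi'(c(t))\ \ge\ \lambda(T-t)R(t)\,\mathbb E^t[h'(\xi)]\qquad\text{a.s., for a.e. }t.\tag{3.8}$$

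*Proof.* These conditions imply (3.3). Conversely, (3.3) contains (3.8). It also gives $\mathcal H_I=0$ a.e. on $(t,T)\times A_t$. By (3.2), $\xi=I_h(M(t)Z(T))$ on $A_t$, and (3.7) shows that $A_t$ is null. ∎

**Remark 3.6.** These equilibria also satisfy the inequality in Definition 3.1 of [1], at every $t<T$. Let $v$ be bounded, $\mathcal F_t$-measurable and constant on $[t,t+\varepsilon)$. Where the perturbed payoff is finite we have $D\ge0$. There, $\mathbb E^t_{\mathbb Q}[D]\ge0$ gives $v_c\le0$, and (3.4) gives $|v_I|^2\le C\varepsilon^{1/3}$. So only the event $\{v_I=0,\ v_c\le0\}$ matters as $\varepsilon\downarrow0$. On it, concavity and (3.8) bound the conditional gain by
$$|v_c|\,m(t)\int_t^{t+\varepsilon}R(s)\big(\lambda(T-t)-\lambda(s-t)\lambda(T-s)\big)ds=o(\varepsilon).$$

## 4 Equilibrium when the selves are finitely many

We now show that the multiplicity is caused neither by the first-order test in (3.1) nor by the bound on deviations. Let $\Pi=\{0=t_0<\dots<t_N=T\}$ with $N\ge2$. The following game is an open-loop counterpart of the games of Yong [18].

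**Definition 4.1.** A regular strategy $\hat u$ is a *$\Pi$-equilibrium* if $J(t_i,u)\le J(t_i,\hat u)$ a.s., for every $i<N$ and every admissible $u$ that agrees with $\hat u$ outside $[t_i,t_{i+1})$.

**Theorem 4.2 (Folk theorem).** *Let (H1)–(H4) hold, and let $\Pi_n$ be partitions whose mesh tends to zero. For any plan $u=(c,\xi)$, regular or not, the following are equivalent.*

*(i) The inequality (3.8) holds, with values in $(0,\infty]$.*

*(ii) There are $\Pi_n$-equilibria $u_n$ that converge to $u$.*

*(iii) The plan $u$ is a limit of open-loop equilibria.*

**Theorem 4.3.** *Let (H1)–(H3) hold. A $\Pi$-equilibrium exists. It is unique if and only if $Z(T)$ is bounded above by a finite $\mathcal F_{t_1}$-measurable random variable. Otherwise there is a continuum of $\Pi$-equilibria.*

In the Black–Scholes model, each finite game therefore has one equilibrium when the risk premium is zero, while Theorem 4.2 applies for every nonzero premium.

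Both proofs use the next result. Put $\lambda_\Pi(s)=\lambda(T-t_i)/\lambda(s-t_i)$ for $s\in[t_i,t_{i+1})$.

**Proposition 4.4.** *Let (H1)–(H3) hold. A regular strategy is a $\Pi$-equilibrium if and only if there are positive $\mathcal F_{t_i}$-measurable variables $y_i$, $i<N$, such that*
$$\varphi'(\hat c)=y_i\lambda_\Pi RZ\quad\text{a.e. on }[t_i,t_{i+1})\times\Omega,\tag{4.1}$$
$$M(t_{i+1})\le y_i,\quad\text{with equality on }\{L(t_{i+1})>0\}.\tag{4.2}$$

*Proof.* See the Appendix. ∎

**Proof of Theorem 4.2.** In a $\Pi$-equilibrium, (4.2) gives $M\le y_i$ on $[t_i,t_{i+1})$. So (3.8) holds with $\lambda_\Pi(t)$ in place of $\lambda(T-t)$. Moreover, $\lambda_{\Pi_n}\to\lambda(T-\cdot)$ uniformly. Passing to an a.e. convergent subsequence and using the conditional Fatou lemma, we see that (ii) implies (i). In the same way, (iii) implies (i).

Now assume (i). Changing $y$ in (2.6) moves both components in the same direction. Hence $\|u[f,g]-\Psi(f,g)\|=\big|\,\|u\|-\|\Psi(f,g)\|\,\big|$, and so
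$$\|u[f,g]-u\|\le2\,\|\Psi(f,g)-u\|.\tag{4.3}$$

*Step 1: truncation.* Write $u=\Psi(\lambda(T-\cdot)Y,\zeta)$. Then (3.8) reads $Y(t)\ge\mathbb E^t_{\mathbb Q}[\zeta]$. For $j\ge1$, put
$$\zeta_j=\zeta\wedge j+1/j,\qquad Y_j=Y\wedge j+2/j.$$
Jensen's inequality gives $Y_j(t)\ge\mathbb E_{\mathbb Q}^t[\zeta_j]+1/j$. The pairs $\Psi(\lambda(T-\cdot)Y_j,\zeta_j)$ converge pointwise to $u$ and are dominated by $u+\Psi(\lambda(T-\cdot),1)$, so they converge in norm. By (3.7) and Theorem 3.5, each $u[\lambda(T-\cdot)Y_j,\zeta_j]$ is an open-loop equilibrium. With (4.3), this proves (iii).

*Step 2: smoothing.* Fix $j$. Let $U(t)=\mathbb E_{\mathbb Q}^t[\zeta_j]$, a bounded continuous martingale, and let $S=Y_j-U\ge1/j$. Extend $S$ by $1/j$ to negative times. Its backward moving averages are continuous, adapted, uniformly bounded and at least $1/j$, and they converge to $S$ a.e.

So, given $\delta>0$, we can choose $j$ and a bounded continuous adapted $S\ge1/j$ such that
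$$\|\Psi(\lambda(T-\cdot)(U+S),U(T))-u\|<\delta.\tag{4.4}$$

*Step 3: discretization.* Write $\Pi_n=\{t_0,\dots,t_N\}$. Let $\rho_n$ be the first time $s$ such that $s\in[t_i,t_{i+1}]$ and $U(s)-U(t_i)\ge1/j$ for some $i$, capped at $t_{N-1}$. Put $U_n=U(\cdot\wedge\rho_n)$ and
$$z_i=U_n(t_i)+S(t_i)\quad(i\le N-2),\qquad z_{N-1}=U_n(T).$$
Each $z_i$ is $\mathcal F_{t_i}$-measurable, and $U_n(t_{i+1})\le z_i$, with equality for $i=N-1$.

Let $f_n=z_i\lambda_{\Pi_n}$ on $[t_i,t_{i+1})$, and let $u_n=u[f_n,U_n(T)]$, with constant $y$ in (2.6). For this plan $M=yU_n$. Since $U_n\ge1/j$, (3.7) gives $L(t)=0$ for $t<T$. Proposition 4.4, with $y_i=yz_i$, shows that $u_n$ is a $\Pi_n$-equilibrium.

The paths of $U$ are uniformly continuous, so almost surely $\rho_n=t_{N-1}$ for large $n$. Hence $f_n\to\lambda(T-\cdot)(U+S)$ a.e. and $U_n(T)\to U(T)$, all within a fixed compact subset of $(0,\infty)$. Dominated convergence, (4.3) and (4.4) give $\limsup\|u_n-u\|\le2\delta$. As $\delta$ is arbitrary, the distance from $u$ to the set of $\Pi_n$-equilibria tends to zero. This is (ii). ∎

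**Proof of Theorem 4.3.** By Proposition 4.4, $u[\lambda_\Pi,1]$ is a $\Pi$-equilibrium.

Suppose that $Z(T)\le\bar Z$, with $\bar Z$ finite and $\mathcal F_{t_1}$-measurable, and consider any $\Pi$-equilibrium. If $M(T)$ is $\mathcal F_{t_{i+1}}$-measurable, then $L(t_{i+1})\ge I_h(M(T)\bar Z)>0$. By (4.2), $M(T)=y_i$, which is $\mathcal F_{t_i}$-measurable. Backward induction shows that all the $y_i$ equal one constant, so the equilibrium is $u[\lambda_\Pi,1]$.

If there is no such $\bar Z$, then $B=\bigcap_k\{\mathbb P(Z(T)>k\,|\,\mathcal F_{t_1})>0\}$ has positive probability. For $\nu\in[0,1)$ put $g=1-\nu1_B$. Let $f=\lambda_\Pi$ before $t_1$ and $f=g\lambda_\Pi$ afterwards. As in (3.7), the plan $u[f,g]$ has $L(t_1)=0$ on $B$. It therefore satisfies (4.1) and (4.2), with $y_0=y$ and $y_i=yg$ for $i\ge1$. Different values of $\nu$ give different plans. ∎

## 5 Special utility functions

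In this section the market coefficients are deterministic and continuous. We take $\varphi(x)=x^\gamma/\gamma$ with $\gamma<1$, read as $\log x$ when $\gamma=0$, and $h=a\varphi$ with $a>0$.

### 5.1 Power and logarithmic utility functions

A *proportional strategy* has the form $c=k(t)X$, $u_I=\pi(t)X$, where $k>0$ and $\pi$ are deterministic and continuous. Its wealth is lognormal, so it is regular. Put
$$V(t)=\int_t^T|\sigma^\top\pi|^2ds,$$
$$\Theta(t)=a\lambda(T-t)\exp\int_t^T\Big(\gamma r_0+(1-\gamma)(k-\pi^\top r)+\tfrac12(1-\gamma)(2-\gamma)|\sigma^\top\pi|^2\Big)ds.$$
Computing the lognormal moment $\mathbb E^t[X(T)^{\gamma-1}]$ gives
$$\mathcal H_c=(k^{\gamma-1}-\Theta)X^{\gamma-1},\qquad\mathcal H_I=\Theta X^{\gamma-1}\big(r-(1-\gamma)\sigma\sigma^\top\pi\big).\tag{5.1}$$
Every $t<T$ is a Lebesgue point, and $L(t)=0$ whenever $V(t)>0$. Theorem 3.2 therefore yields the following.

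**Proposition 5.1.** *Let (H1)–(H2) hold. A proportional strategy with $V>0$ on $[0,T)$ is an open-loop equilibrium if and only if $k^{\gamma-1}\ge\Theta$ on $[0,T]$.*

This inequality holds for every sufficiently small constant $k$. So every such portfolio $\pi$ occurs in some equilibrium, including one that is always short a stock with a positive premium.

### 5.2 A finite insolvency penalty

Fix $\alpha>0$. For deviations of length $\varepsilon$, replace $h$ in (3.1) by
$$h_\varepsilon(x)=\max\{h(x),-K_\varepsilon\}\quad(x\in\mathbb R),\qquad K_\varepsilon=\exp(\alpha\log^2\varepsilon).$$
Insolvency is now allowed and has utility $-K_\varepsilon$. We say that *self $t$ accepts* a strategy if (3.1), so modified, holds at $t$ for every $b$.

**Theorem 5.2.** *Let (H1)–(H2) hold. Consider a proportional strategy and a time $t<T$ with $V(t)>0$. Self $t$ accepts the strategy if and only if*

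*(i) $\mathcal H_c(t)=0$ and $\mathcal H_I(t)=0$, in the case $\alpha V(t)<1/8$;*

*(ii) $\mathcal H_c(t)=0$, in the case $1/8<\alpha V(t)<1/2$;*

*(iii) $\mathcal H_c(t)\ge0$, in the case $\alpha V(t)>1/2$.*

*Proof.* Put $\beta_*=\sqrt{2\alpha V(t)}$. The three cases are $\beta_*<1/2$, $1/2<\beta_*<1$ and $\beta_*>1$. Call a quantity *negligible* if it is $O(\varepsilon^p)$ for every $p$. There is a negligible $x_\varepsilon\ge0$ such that $h_\varepsilon=h$ on $[x_\varepsilon,\infty)$ and $h_\varepsilon=-K_\varepsilon$ elsewhere.

Let $B_j=\{1/j\le X(t)\le j\}$ and $B_{j,\varepsilon}=\{1/(2j)\le X(t+\varepsilon)\le2j\}$. Then $\mathbb P(B_j\setminus B_{j,\varepsilon})\le Ce^{-1/(C\varepsilon)}$. Given $\mathcal F_{t+\varepsilon}$, the variable $\log\xi$ is Gaussian with variance $V(t+\varepsilon)$. So for fixed $\beta,z>0$, uniformly on $B_{j,\varepsilon}$,
$$K_\varepsilon\,\mathbb P(\xi<z\varepsilon^\beta\,|\,\mathcal F_{t+\varepsilon})=\exp\Big(\frac{\beta_*^2-\beta^2+o(1)}{2V(t)}\log^2\varepsilon\Big).\tag{5.2}$$

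*Sufficiency.* Let $v\in\mathcal V_b(t,\varepsilon)$ have nonnegative expected gain, and let $F=\{\xi+D<x_\varepsilon\}$. Since $h_\varepsilon\ge h$ and $h$ is concave,
$$h_\varepsilon(\xi+D)-h_\varepsilon(\xi)\le h'(\xi)D+\big(|h(\xi)|+h'(\xi)|D|-K_\varepsilon\big)1_F.$$
For small $\varepsilon$, we have $\mathbb P(F)\le\mathbb P(\xi<2\varepsilon^{1/4})+\mathbb P(|D|>\varepsilon^{1/4})$, which is negligible uniformly in $v$. By the Cauchy–Schwarz inequality, the expected gain is at most
$$\Lambda(v)-\lambda(T-t)K_\varepsilon\mathbb P(F)+o(\varepsilon).\tag{5.3}$$
Together with (3.5), this settles case (i).

The gain is nonnegative and $\Lambda(v)=O(\varepsilon)$, so (5.3) also gives $K_\varepsilon\mathbb P(F)=O(\varepsilon)$. Let $0<\beta<\beta_*$. The event $F$ contains $\{D\le-\varepsilon^\beta,\ \xi<\varepsilon^\beta\}$. By (5.2), the probability of $B_j\cap\{D\le-\varepsilon^\beta\}$ is therefore negligible. Hence
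$$\mathbb E[D^-1_{B_j}]=O(\varepsilon^\beta).$$
Choose $\beta>1/2$ in case (ii) and $\beta>1$ in case (iii). Proposition 3.3(a) or (b), respectively, gives $\Lambda(v1_{B_j})\le o(\varepsilon)$. By (3.5),
$$\Lambda(v1_{B_j^c})\le b\varepsilon\,\mathbb E\big[|\mathcal H(t)|1_{B_j^c}\big]+o(\varepsilon).$$
Dividing by $\varepsilon$, and letting first $\varepsilon\downarrow0$ and then $j\to\infty$, proves acceptance.

*Necessity.* Take a test deviation with $B=B_j$, where $\mathbb P(B_j)>0$ and $\ell$ is small. Suppose that
$$D\ge-\varepsilon^\beta\quad\text{for some }\beta>\beta_*\text{ and all small }\varepsilon.\tag{5.4}$$
Consider the integrand $h_\varepsilon(\xi+D)-h_\varepsilon(\xi)-h'(\xi)D$ of $\mathcal R$. It vanishes off $B_j$.

On $\{\xi\ge2\varepsilon^\beta\}$ we have $\xi+D\ge\xi/2\ge x_\varepsilon$, so the integrand is at least $-C\xi^{\gamma-2}D^2$. On $B_j\cap\{\xi<2\varepsilon^\beta\}$ it is at least $-K_\varepsilon-C-h'(\xi)|D|$. By (5.2), this lower bound has a negligible integral over that event. Thus $\mathcal R\ge-C\|D\|_4^2-o(\varepsilon)$, and Lemma 3.4 applies.

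It remains to see which tests satisfy (5.4).

- For $e=(-1,0)$ and $\delta_\varepsilon=1$, we have $D\ge0$, so (5.4) always holds.
- For $e=(1,0)$ and $\delta_\varepsilon=1$, we have $D\ge-C\varepsilon$, so (5.4) holds if $\beta_*<1$.
- If $\beta_*<1/2$, take $\delta_\varepsilon=\varepsilon^\beta$ with $\beta_*<\beta<1/2$. Then (5.4) holds for every $e$.

By (5.1), $\mathcal H(t)$ is a deterministic vector times a positive random variable. The stated conditions follow. ∎

**Remark 5.3.** Since $V$ decreases to zero, the selves near the horizon always require the full condition of [1]. Earlier selves are restrained when enough risk lies ahead of them. We make no claim at the two critical values of $\alpha V(t)$.

## 6 Special discount function

We return to general utilities and random coefficients. As in Huang & Nguyen-Huu [10], we express *decreasing impatience* by
$$\lambda(s)\lambda(t)\le\lambda(s+t)\qquad(s,t\ge0,\ s+t\le T).\tag{6.1}$$
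This holds for every log-convex $\lambda$. Examples are hyperbolic discounting, mixtures of exponentials, and any nonincreasing discount rate.

**Theorem 6.1.** *Let (H1)–(H4) hold.*

*(i) The pre-committed optimum, that is, the maximizer of $J(0,\cdot)$, is an open-loop equilibrium if and only if $\lambda(t)\lambda(T-t)\le\lambda(T)$ for all $t\in[0,T]$.*

*(ii) Condition (6.1) holds if and only if the maximizer of $\int\mathbb E[J(t,\cdot)]\,\mu(dt)$ is an open-loop equilibrium for every finite measure $\mu$ on $[0,T]$ with $\mu(\{0\})>0$.*

*(iii) Suppose that (6.1) holds and that $u^*$ is not the pre-committed optimum. Then there is an open-loop equilibrium $u$ with $J(t,u)>J(t,u^*)$ a.s., for every $t\in[0,T]$.*

*Proof.* Let $w$ be a Borel function on $[0,T]$, bounded between positive constants. By strict concavity and the budget constraint, $u[1/w,1/w(T)]$ is the unique maximizer of
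$$\mathbb E\Big[\int_0^Tw(s)\varphi(c(s))\,ds+w(T)h(X(T))\Big].$$
By (3.7) and Theorem 3.5, it is an equilibrium if and only if
$$\lambda(T-s)w(s)\le w(T)\quad\text{for a.e. }s.\tag{6.2}$$
Taking $w=\lambda$ proves (i).

In (ii), the weight is $w(s)=\int_{[0,s]}\lambda(s-t)\,\mu(dt)$. Under (6.1),
$$\lambda(T-s)w(s)\le\int_{[0,s]}\lambda(T-t)\,\mu(dt)\le w(T).$$
Conversely, let $\mu$ have unit mass at $t$ and a mass tending to zero at $0$. Then (6.2) and continuity give $\lambda(T-s)\lambda(s-t)\le\lambda(T-t)$ for $t\le s\le T$. This is (6.1).

For (iii), note that $\lambda(s)\lambda(T-s)<\lambda(T)$ for some $s$, since otherwise $u^*=u[1/\lambda,1/\lambda(T)]$. Put
$$\Delta_\eta(t)=(1-\eta)T\lambda(T-t)-(1+\eta)\int_t^T\lambda(s-t)\lambda(T-s)\,ds.$$
Then $\Delta_0(0)>0$ and $\Delta_0(t)\ge t\lambda(T-t)$. By continuity, we can fix $\eta\in(0,1)$ with $\Delta_\eta>0$ on $[0,T]$.

Write $u^*=(c^*,\xi^*)$, so that $\varphi'(c^*(s))=y\lambda(T-s)R(s)Z(s)$ and $h'(\xi^*)=yZ(T)$. Let $\chi$ be the smaller of the two random variables
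$$\min_{s\in[0,T]}R(s)\Big(c^*(s)-I_\varphi\big((1+\eta)\varphi'(c^*(s))\big)\Big),\qquad\frac{I_h((1-\eta)yZ(T))-\xi^*}{T}.$$
It is bounded, and it is strictly positive because $c^*$ has continuous paths. Define the plan
$$c(s)=c^*(s)-\mathbb E^s_{\mathbb Q}[\chi]/R(s),\qquad\xi=\xi^*+T\chi.$$
The choice of $\chi$ gives
$$\varphi'(c^*)\le\varphi'(c)\le(1+\eta)\varphi'(c^*),\qquad(1-\eta)h'(\xi^*)\le h'(\xi)\le h'(\xi^*).$$
So $u=(c,\xi)$ is regular and satisfies (3.8). By (3.7) its floor is zero before $T$, and hence it is an equilibrium.

Finally, use the tangent inequalities for $\varphi$ and $h$ at the new plan, together with $\mathbb E^t\big[Z(s)\mathbb E_{\mathbb Q}^s[\chi]\big]=\mathbb E^t[Z(T)\chi]$ for $s\ge t$. They give
$$J(t,u)-J(t,u^*)\ge y\,\Delta_\eta(t)\,\mathbb E^t[Z(T)\chi]>0.\qquad∎$$

The hypotheses of (iii) hold for every log-convex $\lambda$ that is not exponential. The idea that all selves can gain by saving more goes back to Phelps & Pollak [15]. Here the improvement is itself an equilibrium.

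**Remark 6.2.** The inequality (3.8) is a real restriction. Take logarithmic utility in the setting of Section 5, under the hypotheses of (iii). The feedback equilibrium of [13] and $u^*$ have the same $\pi$. Their consumption fractions are given, respectively, by
$$\frac1{k(t)}=a\lambda(T-t)+\int_t^T\lambda(s-t)\,ds,\qquad\frac1{k^*(t)}=a\lambda(T-t)+\int_t^T\frac{\lambda(T-t)}{\lambda(T-s)}\,ds.$$
Thus $k\ge k^*$, strictly near $t=0$. There $1/k<1/k^*=\Theta^*\le\Theta$, where $\Theta^*$ and $\Theta$ correspond to $k^*$ and $k$. By Theorem 4.2, the feedback equilibrium is not even a limit of open-loop equilibria.

## 7 Appendix

In the first two proofs, time integrals are over $[t,t+\varepsilon]$.

**Proof of Proposition 3.3.** We have $|\mathbb E^t[D]|\le C\varepsilon$, and hence $\mathbb E^t|D|\le C\varepsilon+2\mathbb E^t[D^-]$. Also $\mathbb E^t[D^4]\le C\varepsilon^2$. By (H1), Itô's isometry and Hölder's inequality,
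$$\mathbb E^t\int|v_I|^2ds\le C\,\mathbb E^t[D^2]+C\varepsilon^2\le C\big(\mathbb E^t|D|\big)^{2/3}\big(\mathbb E^t[D^4]\big)^{1/3}+C\varepsilon^2.$$
This proves (3.4).

Itô's product rule for $m(s)D(s)$ gives
$$\mathbb E[h'(\xi)D]=\mathbb E\int R\big(v_I^\top(mr+\sigma\psi)-mv_c\big)ds.$$
With $q(s)=\lambda(T-t)/\lambda(T-s)$, it follows that
$$\Lambda(v)=\mathbb E\int\Big(q(s)\langle\mathcal H(s),v(s)\rangle+\big(\lambda(s-t)-q(s)\big)\varphi'(\hat c(s))v_c(s)\Big)ds.$$
Both $q(s)$ and $\lambda(s-t)$ tend to $1$ as $s\downarrow t$. This gives (3.5) at a Lebesgue point.

If $\mathbb E[D^-]=o(\sqrt\varepsilon)$, then (3.4) and Jensen's inequality give $\mathbb E\int|v_I|^2ds=o(\varepsilon)$. So the bounded variables $\varepsilon^{-1}\int|v_I|\,ds$ tend to zero in $L^1$. By dominated convergence, the portfolio term in (3.5) is $o(\varepsilon)$. This proves (a).

In case (b) we have, in addition,
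$$R(t)\,\mathbb E^t\int v_c\,ds\le C\varepsilon^2+C\,\mathbb E^t\int|v_I|\,ds+\mathbb E^t[D^-].$$
So the bounded variables $\varepsilon^{-1}\big(\mathbb E^t\int v_c\,ds\big)^+$ tend to zero in $L^1$. Since $\mathcal H_c(t)\ge0$, the consumption term in (3.5) is at most $o(\varepsilon)$. ∎

**Proof of Lemma 3.4.** The barrier is reached with probability at most $C\varepsilon/\delta_\varepsilon^2$, which tends to zero. On $B\cap\{\hat c(s)\le2\ell\}$ we have
$$\varphi'(\hat c(s))-\varphi'(\hat c(t))\ge\varphi'(2\ell)-\varphi'(3\ell)>0.$$
As $t$ is a Lebesgue point, the expected time spent in this set is $o(\varepsilon)$. Hence $\varepsilon^{-1}\int v\,ds\to\eta e1_B$, boundedly and in probability.

Let $\omega$ be the modulus of continuity of $\varphi'$ on $[\ell,\infty)$. It satisfies $\omega(0+)=0$, and
$$\varphi(\hat c+v_c)-\varphi(\hat c)\ge\varphi'(\hat c)v_c-\eta\,\omega(\eta).$$
By (3.5), the expected gain is at least
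$$\varepsilon\eta\Big(\mathbb E[1_B\langle\mathcal H(t),e\rangle]-\omega(\eta)\Big)+\lambda(T-t)\mathcal R+o(\varepsilon).$$
Since $\|D\|_4^2\le C\eta^2\varepsilon$, condition (3.1) yields $\mathbb E[1_B\langle\mathcal H(t),e\rangle]\le\omega(\eta)+C\eta$. Now let $\eta\downarrow0$. A replacement for $h$ enters this argument only through $\mathcal R$, which proves the last assertion. ∎

**Proof of Proposition 4.4.** Fix $i$. Time integrals are now over $[t_i,t_{i+1}]$. By martingale representation, the admissible deviations of self $t_i$ correspond exactly to the $\mathbb Q$-integrable pairs $(v_c,D)$ such that $D$ is $\mathcal F_{t_{i+1}}$-measurable and
$$\mathbb E_{\mathbb Q}^{t_i}\Big[\int Rv_c\,ds+D\Big]=0.\tag{A.1}$$
Here $D$ is the change in terminal wealth. Define $Y$ by $\varphi'(\hat c)=Y\lambda_\Pi RZ$. The linearized conditional gain equals $\lambda(T-t_i)Z(t_i)$ times
$$\mathbb E_{\mathbb Q}^{t_i}\Big[\int YRv_c\,ds+M(t_{i+1})D\Big].\tag{A.2}$$

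Assume (4.1) and (4.2). The terms of (A.2) are integrable on each event $\{y_i\le n\}$. On the $\mathcal F_{t_i}$-event where the perturbed payoff is finite, we have $D\ge-L(t_{i+1})$. There, (4.2) gives $M(t_{i+1})D\le y_iD$. So (A.2) is nonpositive by (A.1), and concavity shows that the deviation does not gain.

Conversely, let $\hat u$ be a $\Pi$-equilibrium. Call a bounded pair $(v_c,D)$, with $D$ being $\mathcal F_{t_{i+1}}$-measurable, *safe* if for some $\ell>0$
$$v_c=0\ \text{ on }\{\hat c\le\ell\},\qquad D\ge0\ \text{ on }\{L(t_{i+1})\le\ell\}.$$
If a safe pair satisfies (A.1), its small positive multiples are feasible deviations. The corresponding difference quotients of $\varphi$ and $h$ are dominated by $C\varphi'(\ell/2)$ and $C(h'(\xi)+h'(\ell/2))$. Differentiating at zero shows that (A.2) is nonpositive.

Now let $(v_c,D)$ be any safe pair, and let $\Gamma$ be the left side of (A.1). Put $f_\ell=1_{\{\hat c>\ell\}}$ and $F_\ell=\mathbb E_{\mathbb Q}^{t_i}\int Rf_\ell\,ds$. The pair $(F_\ell v_c-\Gamma f_\ell,\ F_\ell D)$ is safe and satisfies (A.1). Apply the preceding paragraph to it and let $\ell\downarrow0$. Since $\hat c>0$, we obtain
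$$\mathbb E_{\mathbb Q}^{t_i}\Big[\int(Y-y_i)Rv_c\,ds+\big(M(t_{i+1})-y_i\big)D\Big]\le0,\qquad y_i:=\frac{\mathbb E_{\mathbb Q}^{t_i}\int YR\,ds}{\int R\,ds}.$$
The variable $y_i$ is positive, and it is finite by (2.5).

The process $v_c$ may have either sign on $\{\hat c>\ell\}$, for every $\ell$, which gives (4.1). The variable $D$ may be any bounded nonnegative $\mathcal F_{t_{i+1}}$-measurable variable, and it may have either sign on $\{L(t_{i+1})>\ell\}$. This gives (4.2). ∎

## References

[1] I. Alia, F. Chighoub, N. Khelfallah, J. Vives, Time-consistent investment and consumption strategies under a general discount function, arXiv preprint, May 2017.

[2] I. Alia, A non-exponential discounting time-inconsistent stochastic optimal control problem for jump-diffusion, *Math. Control Relat. Fields* 9 (2019).

[3] R. Amir, N. Nannerup, Information structure and the tragedy of the commons in resource extraction, Discussion Paper 00-09, University of Copenhagen, 2000.

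[4] E. N. Barron, P. Cardaliaguet, R. Jensen, Conditional essential suprema with applications, *Appl. Math. Optim.* 48 (2003).

[5] I. Ekeland, T. A. Pirvu, Investment and consumption without commitment, *Math. Financ. Econ.* 2 (2008).

[6] Y. Hamaguchi, Time-inconsistent consumption-investment problems in incomplete markets under general discount functions, *SIAM J. Control Optim.* 59 (2021); arXiv:1912.01281.

[7] X. D. He, X. Y. Zhou, Who are I: time inconsistency and intrapersonal conflict and reconciliation, arXiv:2105.01829.

[8] Y. Hu, H. Jin, X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control, *SIAM J. Control Optim.* 50 (2012).

[9] Y. Hu, H. Jin, X. Y. Zhou, Time-inconsistent stochastic linear-quadratic control: characterization and uniqueness of equilibrium, *SIAM J. Control Optim.* 55 (2017).

[10] Y.-J. Huang, A. Nguyen-Huu, Time-consistent stopping under decreasing impatience, *Finance Stoch.* 22 (2018).

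[11] J. Hugonnier, D. Kramkov, W. Schachermayer, On utility-based pricing of contingent claims in incomplete markets, *Math. Finance* 15 (2005).

[12] I. Karatzas, S. E. Shreve, *Methods of Mathematical Finance*, Springer, 1998.

[13] J. Marín-Solano, J. Navas, Consumption and portfolio rules for time-inconsistent investors, *European J. Oper. Res.* 201 (2010).

[14] O. Mbodji, Time consistent portfolio strategies for a general utility function, arXiv:2602.18157.

[15] E. S. Phelps, R. A. Pollak, On second-best national saving and game-equilibrium growth, *Rev. Econ. Stud.* 35 (1968).

[16] J. B. Rosen, Existence and uniqueness of equilibrium points for concave n-person games, *Econometrica* 33 (1965).

[17] R. H. Strotz, Myopia and inconsistency in dynamic utility maximization, *Rev. Econ. Stud.* 23 (1955).

[18] J. Yong, Time-inconsistent optimal control problems and the equilibrium HJB equation, *Math. Control Relat. Fields* 2 (2012).
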